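# On the optimal cost of block Krylov computations with inexact products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments of Šimonová and Tichý indicate that finite precision block CG converges like exact block CG on a matrix with blurred eigenvalues. We ask how much of this delay any algorithm can avoid, and at what price. We consider methods that form linear combinations of $p$ right-hand sides, precomputed vectors, and $N$ inexact products with a symmetric nonsingular matrix. For every such matrix, we characterize the least number of bits needed in the scalars that steer the computation. It is given by an extremal problem for matrix polynomials on tiny intervals around the eigenvalues. The lower bound assumes Gaussian right-hand sides, independent uniformly distributed errors, and no overflow or underflow. The upper bound allows arbitrary errors in the products, and uses precomputed eigenvectors and exact vector updates. For tolerances a polynomial factor above the attainable accuracy, the bounds agree up to polynomial factors in the tolerance and the error level, a factor arbitrarily close to one, and an additive term nearly linear in $N+p$. We deduce a direct sum theorem in this model. If the tolerance is a fixed power of the error level, then treating $p$ systems together saves at most a constant factor in products and bits, apart from losses of the same kind. For well-separated eigenvalues, the optimal cost is given, to within about one floating point number per product, by a linear program independent of the block size and the precision.

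## 1 Introduction

Rounding errors can substantially delay the convergence of the conjugate gradient (CG) algorithm. Paige [13] explained how the underlying Lanczos vectors lose orthogonality. Greenbaum [6] then showed that the computed recurrence is exact for a larger matrix whose eigenvalues are close to those of $A$. The residual polynomial therefore has to be small on tiny intervals, and not only at the eigenvalues. Greenbaum and Strakoš [7] observed that such a blurred problem predicts the actual convergence well. Recently, Chen [3] gave a short proof of Greenbaum's theorem with intervals of width linear in the unit roundoff, and Sinha [16] proved a block version.

Šimonová and Tichý [15] carried the experiment of [7] over to block CG. In their test, the variants of O'Leary [12] and Dubrulle [5] both resemble exact computations on blurred problems, but with interval widths that differ by a factor of 200. The blur thus depends on the implementation. It is natural to ask whether a better algorithm could remove it, and what the usual remedies achieve at best. These remedies are reorthogonalization, larger blocks, and higher precision. All three increase the number of bits in the scalars computed during the iteration.

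The results above concern particular recurrences and do not answer this question. Musco, Musco, and Sidford [10] bounded from below the degree of polynomials that are accurate on Greenbaum's intervals, and asked whether such polynomials characterize finite precision Lanczos computations. The lower bounds of [2, 4] apply to general algorithms, but they count only matrix–vector products and concern the worst matrix in a class.

In this paper we characterize the tradeoff between inexact products and bits for each individual matrix and each block size. To our knowledge, no such characterization has been published. Two earlier ideas are important for the argument. The first is the data-rate theorem of control theory [11, 17], which compares the growth of volumes with the number of available feedback messages. The second is the selective orthogonalization of Parlett and Scott [14], on which our optimal method is modeled. Logarithmic potentials have long been used to describe CG convergence; see, e.g., [1].

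Section 2 defines the class of methods, and Section 3 introduces the extremal problem. The main results are the lower bound in Section 4 and the matching construction in Section 5. Section 6 applies them to the block size and the precision.

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, $\|A\|=1$, and $\kappa=\|A^{-1}\|$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ are listed with multiplicity, with orthonormal eigenvectors $y_1,\dots,y_n$. We write $Z_{(j)}=y_j^TZ$ and $I_j(\delta)=[\lambda_j-\delta,\lambda_j+\delta]$. Unmarked norms are 2-norms, and $\log$ has base 2.

## 2 Block Krylov methods with inexact products

We want to solve $Ax=b$ with $b\in\mathbb R^{n\times p}$. Products with $A$ are computed as

$$
w_t=Av_t+f_t,\qquad \|f_t\|\le\epsilon\|v_t\|,\qquad t=1,\dots,N, \tag{1}
$$

where $v_t\in\mathbb R^n$ and $\epsilon$ is the *error level*. A product with a block vector counts as $p$ products. We collect the vectors in (1) in matrices $V,W,F\in\mathbb R^{n\times N}$. Linear combinations of vectors are taken to be exact.

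### 2.1 Schemes and methods

**Definition 1.** A *scheme of length $N$* consists of real matrices $C,L,U,C_*,L_*,U_*$, with $L\in\mathbb R^{N\times N}$ strictly upper triangular. It computes

$$
V=bC+WL+U,\qquad x=bC_*+WL_*+U_*. \tag{2}
$$

A *method with $N$ products and $B$ bits* is a family of at most $2^B$ schemes of length at most $N$, together with a rule that decides which of them is executed. The family may depend on $A$ in any way. The rule may depend on $b$ and on the errors.

Since $L$ is strictly upper triangular, $v_t$ involves only $w_1,\dots,w_{t-1}$. The matrices $U$ and $U_*$ allow initial guesses and deflation with precomputed vectors, including exact eigenvectors. Storage is unrestricted.

Suppose that the coefficients of an algorithm are determined by $M$ computed scalars, such as inner products, each stored in $\beta$ bits. Then it is a method with $B=M\beta$. For $k$ steps of either variant of block CG, $M$ is of order $kp^2$. With full reorthogonalization it is of order $k^2p^2$. Restarted, deflated, $s$-step, and polynomially preconditioned algorithms are covered in the same way.

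### 2.2 Residual polynomials

With a scheme we associate the matrix polynomials

$$
\Phi(z)=C(I-zL)^{-1},\qquad X(z)=C_*+z\Phi(z)L_*,\qquad P(z)=I_p-zX(z).
$$

If $U$ and $U_*$ vanish, then (1) and (2) give

$$
\begin{aligned}
V_{(j)}&=b_{(j)}\Phi(\lambda_j)+F_{(j)}L(I-\lambda_jL)^{-1},\\
(b-Ax)_{(j)}&=b_{(j)}P(\lambda_j)-\lambda_jF_{(j)}(I-\lambda_jL)^{-1}L_*.
\end{aligned} \tag{3}
$$

In general, $U$ and $U_*$ add terms that depend on neither $b$ nor $F$.

Let $\mathcal P_N$ be the set of all $P$ that arise from schemes of length at most $N$. For $p=1$, these are the real polynomials of degree at most $N+1$ with $P(0)=1$. For $N=kp$, the set contains all real matrix polynomials of degree at most $k+1$ with $P(0)=I_p$. We put

$$
d=N+p,
$$

and let $K$ be any number with $K\ge 32\,n^4d^{3/2}$.

## 3 An extremal problem for the blurred spectrum

For $P\in\mathcal P_N$ and $\tau>0$, define

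$$
u_{P,\tau}(z)=\tfrac12\log\det\bigl(I_p+\tau^{-2}P(z)P(z)^*\bigr).
$$

The central quantity of this paper is

$$
\mathcal I_N(\delta,\tau)=\inf_{P\in\mathcal P_N}\ \sum_{j=1}^n\ \max_{z\in I_j(\delta)}u_{P,\tau}(z). \tag{4}
$$

It is nondecreasing in $\delta$ and nonincreasing in $N$ and $\tau$. We write $\mathcal I^{(1)}_N$ for its value when $p=1$.

Roughly speaking, (4) counts the binary digits by which the singular values of $P$ exceed $\tau$ on the intervals. Suppose that a scalar polynomial $q$ of degree $k+1$ satisfies $q(0)=1$ and $|q|\le\tau/\sqrt{np}$ on all intervals. Then $P=qI_p$ shows that $\mathcal I_{kp}(\delta,\tau)<1$. Greenbaum's polynomial bound thus marks a number of products at which (4) has become negligible. We will see that (4) also describes what can be done with fewer products.

**Lemma 1.** *For $P\in\mathcal P_N$, the function $u=u_{P,\tau}$ is nonnegative and subharmonic, and $u(z)\le d\log|z|+O(1)$ as $z\to\infty$. Moreover, $u(0)\ge p\log(1/\tau)$, and*

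$$
u(z)=u(0)+\int\log|1-\alpha z|\,d\mu(\alpha) \tag{5}
$$

*for a positive measure $\mu$ on $\mathbb C\setminus\{0\}$ of mass at most $d$.*

*Proof.* The matrix $P(z)$ is the Schur complement of $I-zL$ in the $d\times d$ pencil

$$
\begin{bmatrix}I-zL&-zL_*\\-zC&I_p-zC_*\end{bmatrix}.
$$

Since $\det(I-zL)=1$, every minor of $P$ is a minor of this pencil and has degree at most $d$. By the Cauchy–Binet formula, $u=\log\|m\|$, where $m(z)$ is the vector of maximal minors of $[I_p,\tau^{-1}P(z)]$. One of its entries is 1. This gives nonnegativity, subharmonicity, and the growth bound. The bound on $u(0)$ follows from $P(0)=I_p$.

Formula (5) is the Riesz representation of $u$. Explicitly, let $q(z)=\xi^*m(z)$ with $\xi$ a standard complex Gaussian vector. Then $u(z)-u(0)=\mathbb E\log|q(z)/q(0)|$, and $\mu$ is the expected counting measure of the reciprocal zeros of $q$. ∎

We also use the Bernstein–Walsh inequality, a consequence of the maximum principle [9]. If $u$ is subharmonic in $\mathbb C$ and $u(z)\le m\log|z|+O(1)$ at infinity, then

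$$
u(z)\le\max_{I_j(\delta)}u+m\log\bigl|\xi+\sqrt{\xi^2-1}\bigr|,\qquad \xi=\frac{z-\lambda_j}{\delta},
$$

with the branch for which the modulus is at least one. This modulus is at most $|\xi|+\sqrt{1+|\xi|^2}\le e^{|\xi|}$. Hence

$$
u(z)\le\max_{I_j(\delta)}u+\frac mn\log e\qquad\text{for complex } z \text{ with } |z-\lambda_j|\le\delta/n. \tag{6}
$$

## 4 A lower bound for all methods

As in the experiment of [15], let $b$ have independent standard Gaussian entries. Let

$$
f_t=\epsilon\|v_t\|g_t, \tag{7}
$$

where the $g_t$ are independent of each other and of $b$, and uniformly distributed on a convex body $\mathcal C$. We require that $\mathcal C$ lie in the unit ball and contain the concentric ball of radius $n^{-1/2}$. The cube $[-n^{-1/2},n^{-1/2}]^n$ gives the classical model with independent, uniformly distributed errors in the entries.

Fix $\omega>1$, representing the range of the number system, and put

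$$
\Gamma=e(1+2n\ln\omega).
$$

We say that a run *succeeds with tolerance $\tau$* if $\|b-Ax\|_F\le\tau\|b\|_F$ and $\omega^{-1}\le\|v_t\|\le\omega$ for all $t$.

**Theorem 1.** *Let $2\kappa\epsilon\le\tau\le1$. For Gaussian $b$ and the errors (7), a method with $N$ products and $B$ bits succeeds with tolerance $\tau$ with probability at most*

$$
\sqrt e\;\Gamma^N\,2^{\,B-\mathcal I_N(\epsilon n^{-3/2},\;2\sqrt{np}\,\tau)}.
$$

*In particular, if it succeeds with probability at least $1/2$, then*

$$
B\ \ge\ \mathcal I_N(\epsilon/K,\,K\tau)-N\log\Gamma-2. \tag{8}
$$

*Proof.* If the method succeeds for given $b,g_1,\dots,g_N$, then one of its schemes succeeds for these data. It is therefore enough to prove the bound for a single scheme, with $B=0$. We may take its length to be $N$, since the bound increases with $N$.

Let $P$ be its residual polynomial and $\tau_1=2\sqrt{np}\,\tau$. Let $z_j$ maximize $u_{P,\tau_1}$ on $I_j(\epsilon n^{-3/2})$, and put

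$$
A'=\sum_jz_jy_jy_j^T,\qquad F'=W-A'V,\qquad r'=b-A'x.
$$

Every run of the scheme can be read as a run for the matrix $A'$ with errors $F'$. By (3),

$$
r'_{(j)}=b_{(j)}P(z_j)+c_j(F'), \tag{9}
$$

where $c_j(F')$ does not depend on $b$. In a successful run, $\|x\|_F\le2\kappa\|b\|_F$, and therefore

$$
\|r'\|_F\le(\tau+2\kappa\epsilon)\|b\|_F\le2\tau\|b\|_F. \tag{10}
$$

We next bound the joint density of $b$ and $F'$ on the set of successful runs. Let $|\cdot|_{\mathcal C}$ be the gauge of $\mathcal C$, so that $|y|_{\mathcal C}\le\sqrt n\,\|y\|$. The vector $v_t$ is determined by $b,f_1',\dots,f_{t-1}'$. Given these, $f_t'=f_t+(A-A')v_t$ is uniformly distributed on a translate of $\epsilon\|v_t\|\mathcal C$, and

$$
|f_t'|_{\mathcal C}\le h:=(1+1/n)\,\epsilon\|v_t\|.
$$

Its conditional density is thus at most $e\,h^{-n}/\operatorname{vol}\mathcal C$. In a successful run, $h$ lies in a fixed interval $[h_0,h_1]$ with $h_1/h_0=\omega^2$. The conditional density is then bounded by

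$$
\psi(f)=\frac{e}{\operatorname{vol}\mathcal C}\,\max\{|f|_{\mathcal C},h_0\}^{-n}\ \mathbf 1\{|f|_{\mathcal C}\le h_1\}.
$$

This function does not depend on the past, and

$$
\int\psi=e\bigl(1+n\ln(h_1/h_0)\bigr)=\Gamma.
$$

On the set of successful runs, the density of $(b,F')$ is therefore at most the Gaussian density of $b$ times $\prod_t\psi(f_t')$. Consequently, the success probability is at most $\Gamma^N$ times the supremum, over fixed $F'$, of the Gaussian probability that $\|r'\|_F\le2\tau\|b\|_F$.

Fix $F'$ and let $\eta=1/(np+1)$. That probability is at most

$$
\mathbb E\exp\Bigl(\frac\eta2\|b\|_F^2-\frac{\eta}{8\tau^2}\|r'\|_F^2\Bigr)
\le\prod_{j=1}^n\det\Bigl((1-\eta)I_p+\frac{\eta}{4\tau^2}P(z_j)P(z_j)^T\Bigr)^{-1/2}.
$$

Here we used (9), the independence of the rows $b_{(j)}$, and the fact that the shifts $c_j(F')$ can only decrease the Gaussian integrals. The right-hand side equals

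$$
\Bigl(1+\frac1{np}\Bigr)^{np/2}\,2^{-\sum_ju_{P,\tau_1}(z_j)}\le\sqrt e\;2^{-\mathcal I_N(\epsilon n^{-3/2},\,\tau_1)}.
$$

This proves the first claim. Inequality (8) follows by monotonicity, since $2\sqrt e<4$. ∎

The errors (7) satisfy (1), so (8) also applies to methods that work for all admissible errors.

Errors in vector updates can be included. Suppose that $N'$ updates are perturbed as in (7), and regard each as an inexact product with the identity. Each contributes one more factor $\psi$ in the proof and leaves $P$ unchanged. The theorem then holds with $\Gamma^{N+N'}$ in place of $\Gamma^N$.

## 5 A method that attains the bound

We now show that (4) is also sufficient. No randomness is needed, and every decision of the method uses only vectors that have already been computed.

**Theorem 2.** *Let $s\ge1$, $Q=K^{s+1}$, and $2\kappa Q^2\epsilon\le\tau\le1$. There is a method, using the eigenpairs of $A$, with at most $N$ products and*

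$$
B\ \le\ \Bigl(1+\frac1s\Bigr)\bigl(\mathcal I_N(Q\epsilon,\,\tau/Q)+3d\bigr) \tag{11}
$$

*bits, such that $\|b-Ax\|_F\le\tau$ for every $b$ with $\|b\|_F\le1$ and all errors satisfying (1). The bits are the rounded values of at most $(\mathcal I_N(Q\epsilon,\tau/Q)+3d)/(s\log K)$ inner products.*

The proof occupies the next two subsections. Put $\tau_0=\tau/Q$, $\Lambda=K^s$, and $R_0=Q\epsilon/n$, so that $R_0\le\tau_0/(2\kappa)$. Choose $P\in\mathcal P_N$ with

$$
\sum_j\max_{I_j(Q\epsilon)}u_{P,\tau_0}\le\mathcal I_N(Q\epsilon,\tau_0)+d/4. \tag{12}
$$

This polynomial may be very large at some eigenvalues. We first find a recurrence for $P$ in which the amplified errors are equivalent to a change of the right-hand side. We then remove that change as it becomes visible.

### 5.1 Construction of the recurrence

Choose $R\in[R_0/2,R_0]$ at distance at least $R_0/(4n^2)$ from all numbers $|\lambda_i-\lambda_j|$. This is possible because the excluded part of the interval has length less than $R_0/4$. Every point $z$ on any of the circles $|z-\lambda_j|=R$ then satisfies

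$$
|z|\ge\frac1{2\kappa},\qquad |z-\lambda_i|\ge\frac{R_0}{4n^2}\quad\text{for all } i. \tag{13}
$$

Let $\oint_j$ denote the mean over the $j$th circle. For $\mathbb C^p$-valued functions, define

$$
\langle\phi,\chi\rangle=\sum_{j=1}^n\oint_j\phi(z)^*\,\Omega(z)^{-1}\chi(z),\qquad \Omega=I_p+\tau_0^{-2}PP^*.
$$

By symmetry under conjugation, this inner product is real on real rational functions. We use the same formula for matrix-valued functions, and put $\|\Psi\|_\Omega=\|\langle\Psi,\Psi\rangle\|^{1/2}$.

Take a scheme with residual polynomial $P$, and let $\mathcal M_t$ be the real span of the first $t$ columns of $\Phi$. The identity $\Phi=C+z\Phi L$ shows that $\mathcal M_t\subset\mathbb R^p+z\mathcal M_{t-1}$. Also, the columns of $X$ lie in $\mathbb R^p+z\mathcal M_N$.

These inclusions depend only on the spaces. We may therefore discard dependent columns and apply the Gram–Schmidt process. The result is a scheme with the same $X$ and $P$, no greater length, and

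$$
\langle\Phi,\Phi\rangle=I.
$$

We use this scheme with $U=0$ and $U_*=0$. We continue to call its length $N$ and keep the original value of $d$.

Run it on a right-hand side $a$ with errors $F$, and put

$$
Z=\bigl[a,\ V,\ \tau_0^{-1}(a-Ax)\bigr],\qquad \Psi(z)=\bigl[I_p,\ \Phi(z),\ \tau_0^{-1}P(z)\bigr].
$$

**Lemma 2.** *The distance of $Z_{(j)}$ from the row space of $\Psi(\lambda_j)$ is at most $8n^{5/2}\|F\|_F/R_0$. Moreover,*

$$
J:=\sum_{j=1}^n\tfrac12\log\det\bigl(\Psi(\lambda_j)\Psi(\lambda_j)^T\bigr)\le\mathcal I_N(Q\epsilon,\tau_0)+3d, \tag{14}
$$

*where $\mathcal I_N$ is the quantity in (12).*

*Proof.* Write $\lambda=\lambda_j$. By (3), $Z_{(j)}=a_{(j)}\Psi(\lambda)+F_{(j)}D$, where

$$
D=\bigl[0,\ \ L(I-\lambda L)^{-1},\ \ -\tau_0^{-1}\lambda(I-\lambda L)^{-1}L_*\bigr].
$$

The resolvent identity gives

$$
\frac{\Phi(z)-\Phi(\lambda)}{z-\lambda}=\Phi(z)L(I-\lambda L)^{-1},\qquad
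\frac{X(z)-X(\lambda)}{z-\lambda}=\Phi(z)(I-\lambda L)^{-1}L_*.
$$

Since $P(z)-P(\lambda)=-(z-\lambda)X(z)-\lambda(X(z)-X(\lambda))$, it follows that

$$
\Phi(z)D=\frac{\Psi(z)-\Psi(\lambda)}{z-\lambda}+\bigl[0,\,0,\,\tau_0^{-1}X(z)\bigr].
$$

Taking the inner product with $\Phi$ yields

$$
D=\Bigl\langle\Phi,\ \frac{\Psi}{z-\lambda}+[0,0,\tau_0^{-1}X]\Bigr\rangle-\Bigl\langle\Phi,\ \frac{I_p}{z-\lambda}\Bigr\rangle\Psi(\lambda). \tag{15}
$$

The rows of the last term lie in the row space of $\Psi(\lambda)$, so only the first term has to be bounded.

The matrix $\Omega^{-1/2}[I_p,\tau_0^{-1}P]$ has orthonormal rows. Hence $\|[I_p,\tau_0^{-1}P]\|_\Omega\le\sqrt n$ and $\|\Psi\|_\Omega\le\sqrt{n+1}$. From $X=(I_p-P)/z$ and (13), we also get $\|X\|_\Omega\le3\kappa\sqrt n$. The first term of (15) thus has norm at most

$$
\frac{4n^2\sqrt{n+1}}{R_0}+\frac{3\kappa\sqrt n}{\tau_0}\le\frac{8n^{5/2}}{R_0}.
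$$

This proves the first claim.

By the Cauchy–Binet formula, $\log\det\Psi\Psi^*$ is subharmonic. Furthermore,

$$
\log\det\Psi\Psi^*=\log\det(\Omega+\Phi\Phi^*)\le\log\det\Omega+\log e\cdot\operatorname{tr}(\Phi^*\Omega^{-1}\Phi).
$$

Averaging over the circles and using $\langle\Phi,\Phi\rangle=I$, we obtain

$$
J\le\sum_j\oint_ju_{P,\tau_0}+\frac N2\log e.
$$

By (6), the sum exceeds the left-hand side of (12) by at most $d\log e$. Since $\frac14+\frac32\log e<3$, (14) follows. ∎

### 5.2 The purging process

For $0\le t\le N$, let $Z^{(t)}$ and $\Psi^{(t)}$ consist of the first $p+t$ columns of $Z$ and $\Psi$. For $t=N+1$, take all columns. The matrix $Z^{(t)}$ depends only on $a$ and $f_1,\dots,f_{t-1}$. Define

$$
G_{j,t}=\Psi^{(t)}(\lambda_j)\Psi^{(t)}(\lambda_j)^T,\qquad
\hat a_{j,t}=Z^{(t)}_{(j)}\,\Psi^{(t)}(\lambda_j)^T\,G_{j,t}^{-1}.
$$

Then $I_p=G_{j,0}\preceq G_{j,1}\preceq\cdots$, and $\hat a_{j,t}\Psi^{(t)}(\lambda_j)$ is the orthogonal projection of $Z^{(t)}_{(j)}$ onto the row space of $\Psi^{(t)}(\lambda_j)$. For a row vector $c$, write $\|c\|_H^2=cHc^T$.

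To *purge $y_j$ with $c\in\mathbb R^{1\times p}$*, we subtract $y_jc$ from $a$. We also subtract $y_jc\,\Phi(\lambda_j)$, $\lambda_jy_jc\,\Phi(\lambda_j)$, and $y_jc\,X(\lambda_j)$ from those columns of $V$, $W$, and $x$ that have been formed so far.

After a purge, the stored vectors are those of a run on the new $a$ with the same errors $f_t$. The vector $\hat a_{j,t}$ decreases by $c$, and the components along the other eigenvectors do not change.

**Algorithm 1** Purged recurrence

1. Set $a=b$ and $H_j=I_p$ for $j=1,\dots,n$.
2. For $t=1,\dots,N+1$:
   - Form $v_t$ (or $x$, if $t=N+1$) from $a,w_1,\dots,w_{t-1}$.
   - For $j=1,\dots,n$:
     - Factor $H_j=TT^T$ and $G_{j,t}=T\operatorname{diag}(\sigma_i^2)\,T^T$, with $\sigma_i>0$.
     - If $\sigma_i>\Lambda$, let $\xi_i$ be $(\hat a_{j,t}T)_i$ rounded to the nearest multiple of $1/(\sigma_i\sqrt p)$. Otherwise set $\xi_i=0$ and reset $\sigma_i=1$.
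     - Purge $y_j$ with $c=\xi T^{-1}$, and set $H_j=T\operatorname{diag}(\sigma_i^2)\,T^T$.
   - If $t\le N$, compute $w_t=Av_t+f_t$.
3. Return $x+A^{-1}(b-a)$.

In the last step, $A^{-1}(b-a)$ is the sum of the terms $y_jc/\lambda_j$ over all purges.

*Proof of Theorem 2.* We show by induction that, after the purges of step $t$,

$$
H_j\preceq G_{j,t}\preceq\Lambda^2H_j,\qquad \|\hat a_{j,t}\|_{H_j}\le2t+1,\qquad \|Z^{(t)}_{(j)}\|\le4d\Lambda. \tag{16}
$$

For $t=0$ this holds because $\|b\|_F\le1$. Assume it for the steps before $t$. Each vector multiplied so far had norm at most $4d\Lambda\sqrt n$ at the time of its product. Hence

$$
\|[f_1,\dots,f_{t-1}]\|_F\le4\epsilon\,d^{3/2}\Lambda\sqrt n.
$$

Apply Lemma 2 with the later errors set to zero, and keep only the columns of $Z^{(t)}$. Since $32n^4d^{3/2}\Lambda\le Q$, we obtain

$$
Z^{(t)}_{(j)}=\hat a_{j,t}\Psi^{(t)}(\lambda_j)+e_{j,t},\qquad\|e_{j,t}\|\le1, \tag{17}
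$$

both before and after the purges of step $t$.

Before these purges, restrict (17) to the columns of $Z^{(t-1)}$ and project onto the row space of $\Psi^{(t-1)}(\lambda_j)$. This gives

$$
\|\hat a_{j,t}-\hat a_{j,t-1}\|_{G_{j,t-1}}\le1.
$$

Since $H_j\preceq G_{j,t-1}$, we have $\|\hat a_{j,t}T\|=\|\hat a_{j,t}\|_{H_j}\le2t$, and all $\sigma_i\ge1$.

The purge leaves the coordinates with $\sigma_i\le\Lambda$ unchanged. It reduces each of the others to at most $1/(2\sigma_i\sqrt p)$ in modulus. The first two statements in (16) therefore hold for the new $H_j$. Together with (17), they give

$$
\|Z^{(t)}_{(j)}\|\le\Lambda(2N+3)+1\le4d\Lambda,
$$

which completes the induction.

The residual of the returned block is $a-Ax$. By (16), its Frobenius norm is at most $4d\Lambda\sqrt n\,\tau_0\le\tau$.

It remains to count the bits. The matrices $H_j$ and $T$ and the numbers $\sigma_i$ depend on neither $b$ nor the errors. The only data-dependent scalars are the integers $\xi_i\sigma_i\sqrt p$ for the indices with $\sigma_i>\Lambda$. Once they are fixed, the vectors that are multiplied and the returned block have the form (2).

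Each integer is obtained from one inner product of $y_j$ with a combination of stored vectors. In the last step we use $y_j^TAx=\lambda_jy_j^Tx$, so no further product is needed. Since $|(\hat a_{j,t}T)_i|\le2t\le2d$, the integer takes at most $4d\sigma_i\sqrt p+2\le K\sigma_i$ values.

Each such index multiplies $\det H_j$ by $\sigma_i^2$, and $H_j\preceq G_{j,N+1}$ at the end. The sum of $\log\sigma_i$ over all these indices is therefore at most $J$, and their number is at most $J/\log\Lambda$. Hence

$$
B\le J+\frac{J\log K}{\log\Lambda}=\Bigl(1+\frac1s\Bigr)J,
$$

and (14) completes the proof. ∎

This method also fits the setting of Theorem 1, after changing $\epsilon$ and $\tau$ by constant factors. A Gaussian $b$ satisfies $\frac14\le\|b\|_F/\sqrt{np}\le4$ with probability greater than $1/2$, so a fixed scaling normalizes it. For $\omega\ge2$, the range condition is met by rescaling each $v_t$ and adding a fixed vector, whose precomputed product with $A$ is subtracted afterwards.

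The bounds (8) and (11) therefore describe the same optimal number of bits from both sides, for every $A$, $N$, and $p$.

## 6 The role of the block size and the precision

The problem (4) involves matrix polynomials, which might be much more efficient than scalar ones. We now show that they are not.

### 6.1 Reduction to a linear program

For real $k>0$ and $\rho>0$, define

$$
\mathcal R_k(\rho,\tau)=\min_\nu\ \sum_{j=1}^n\Bigl(\log\frac1\tau+\int\log\bigl|1-\alpha(\lambda_j+\mathrm i\rho)\bigr|\,d\nu(\alpha)\Bigr)_+, \tag{18}
$$

where $\nu$ ranges over the positive measures on $[-2\kappa,2\kappa]$ of mass at most $k$. With slack variables for the positive parts, this is a linear program in $\nu$. It does not involve $p$. Scaling $\nu$ shows that

$$
\mathcal R_{\gamma k}(\rho,\tau^\gamma)=\gamma\,\mathcal R_k(\rho,\tau),\qquad\gamma>0. \tag{19}
$$

**Lemma 3.** *For $0<\delta\le1/(2\kappa)$, $0<\rho\le1$, and every integer $k\ge1$,*

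$$
p\,\mathcal R_{d/p}(\delta/n,\tau)\le\mathcal I_N(\delta,\tau)+2d, \tag{20}
$$

$$
\mathcal I^{(1)}_{k-1}\bigl(\rho/n,\ 10\kappa n\tau/\rho\bigr)\le\mathcal R_k(\rho,\tau)+2k. \tag{21}
$$

*Proof.* Let $P\in\mathcal P_N$, and take $\mu$ from (5). Let $\nu$ be the image of $\mu/p$ under the nearest-point projection of $\mathbb C$ onto $[-2\kappa,2\kappa]$. For $z\in I_j(\delta)$, the number $1/z$ lies in this interval. The projection therefore does not increase $|1-\alpha z|=|z|\,|1/z-\alpha|$. Thus

$$
\tilde u(z):=\log\frac1\tau+\int\log|1-\alpha z|\,d\nu(\alpha)\le\frac1p\,u_{P,\tau}(z),\qquad z\in I_j(\delta).
$$

Applying (6) to $\tilde u$ with $m=d/p$, we get

$$
p\,\tilde u(\lambda_j+\mathrm i\delta/n)\le\max_{I_j(\delta)}u_{P,\tau}+2d/n.
$$

The right-hand side is nonnegative. Summing over $j$ proves (20).

For (21), let $\nu$ attain (18), and let $e_j$ be the $j$th term of the sum. Adding mass at $\alpha=0$ changes nothing, so we may assume that $\nu$ has mass $k$. Let $\alpha_i$ be the first point where its distribution function reaches $i-\frac12$, and put

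$$
q(z)=\prod_{i=1}^k(1-\alpha_iz).
$$

The distribution functions of $\nu$ and $\sum_i\delta_{\alpha_i}$ differ by at most $1/2$.

Let $\zeta=\lambda_j+\mathrm i\rho$. On $[-2\kappa,2\kappa]$, the function $\alpha\mapsto|1-\alpha\zeta|$ is convex and takes values in $[\rho/2,5\kappa]$. Its logarithm thus has total variation at most $2\log(10\kappa/\rho)$. Integration by parts, as in Koksma's inequality [8], gives

$$
|q(\zeta)|\le2^{e_j}\,\tau\cdot10\kappa/\rho.
$$

For real $\alpha$ and $z\in I_j(\rho/n)$, the Cauchy–Schwarz inequality yields $|1-\alpha z|^2\le(1+n^{-2})|1-\alpha\zeta|^2$. With $\tau_1=10\kappa n\tau/\rho$, we obtain

$$
1+\tau_1^{-2}q(z)^2\le4^{e_j}(1+n^{-2})^{k+1}.
$$

Taking logarithms and summing over $j$ proves (21). ∎

### 6.2 Separated eigenvalues

For separated eigenvalues, the width of the intervals has only a limited effect on (4).

**Lemma 4.** *Suppose that $|\lambda_i-\lambda_j|\ge\Delta$ for $i\ne j$, and let $0<\delta\le\Delta/2\le1/2$. Then*

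$$
\mathcal I_N\bigl(\Delta/(2n),\tau\bigr)\le\mathcal I_N(\delta,\tau)+d\log(4n/\delta).
$$

*Proof.* Let $u=u_{P,\tau}$, $R=\Delta/2$, and $r=\delta/n$. For $|z-\lambda_j|\le R/n$ and any $\zeta\in\mathbb C$,

$$
|z-\zeta|\le(1+1/n)\max\{|\lambda_j-\zeta|,R\}.
$$

The mean of $\log|z-\zeta|$ over the circle $|z-\lambda_j|=r$ is $\log\max\{|\lambda_j-\zeta|,r\}$. We use these facts in (5), with $\zeta=1/\alpha$, and bound the circle mean of $u$ by (6). This gives

$$
\max_{I_j(R/n)}u\le\max_{I_j(\delta)}u+\frac{2d}n\log e+\mu_j\log\frac Rr,
$$

where $\mu_j=\mu\{\alpha:|1/\alpha-\lambda_j|<R\}$. These sets are disjoint, so $\sum_j\mu_j\le d$. Summing over $j$ and using $e^2/2<4$ proves the lemma. ∎

**Theorem 3.** *Suppose that $0,\lambda_1,\dots,\lambda_n$ are at mutual distances at least $\Delta>0$. Let $s\ge1$, $Q=K^{s+1}$, and $2\kappa\epsilon\le\tau\le\Delta^2/(K^2Q)$. Put*

$$
k=\lceil N/p\rceil+1,\qquad \mathcal R=\mathcal R_k\bigl(\Delta/(2n^2),\,K\tau\bigr).
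$$

*(a) In the setting of Theorem 1, every method for $p$ right-hand sides with $N$ products and $B$ bits that succeeds with tolerance $\tau$ with probability at least $1/2$ satisfies*

$$
B\ge p\,\mathcal R-d\log(K^3\Gamma/\epsilon).
$$

*(b) There is a single-vector method, using the eigenpairs of $A$, with at most $\lceil N/p\rceil$ products and $(1+1/s)(\mathcal R+5k)$ bits, such that*

$$
\|b-Ax\|\le K^2Q\,\tau/\Delta^2
$$

*for all $\|b\|\le1$ and all errors of level $\tau/Q$.*

*Proof.* Since $k\ge d/p$, inequality (20), Lemma 4, and (8) give

$$
p\,\mathcal R\le\mathcal I_N\bigl(\Delta/(2n),K\tau\bigr)+2d
\le B+N\log\Gamma+2+d\log(4nK/\epsilon)+2d.
$$

This implies (a), because $2+2d\le4d$ and $64n\le K^2$.

For (b), note that $\kappa\le1/\Delta$, $20n^3\le K$, and $\tau\le\Delta/(2n^3)$. Hence (21) gives

$$
\mathcal I^{(1)}_{k-1}\bigl(\tau,\ K^2\tau/\Delta^2\bigr)\le\mathcal R+2k.
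$$

Apply Theorem 2 with one right-hand side, $k-1$ products, error level $\tau/Q$, and tolerance $K^2Q\tau/\Delta^2$. The same $K$ is admissible because $k\le d$. ∎

Applying (b) to each column uses fewer than $N+p$ products and about $p\mathcal R$ bits. By (a), no block method does better by more than about one floating point number per product and per right-hand side. Moreover, the error level in (b) does not depend on $\epsilon$. Whatever is gained by computing the products very accurately can thus be gained by spending the extra digits on purging, up to the stated change in the tolerance.

### 6.3 Arbitrary eigenvalues

Without any separation, the comparison holds up to a constant factor.

**Theorem 4.** *Let $0<\theta<1$ and $\kappa K^{8/\theta}\epsilon\le\tau\le\epsilon^\theta$. Suppose that, in the setting of Theorem 1, a method for $p$ right-hand sides with $N$ products and $B$ bits succeeds with tolerance $\tau$ with probability at least $1/2$. Then there is a single-vector method, using the eigenpairs of $A$, with at most*

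$$
\frac4\theta\cdot\frac{N+p}p\ \text{ products}\qquad\text{and}\qquad
\frac8\theta\cdot\frac{B+N\log\Gamma+11(N+p)}p\ \text{ bits},
$$

*such that $\|b-Ax\|\le\tau$ for all $\|b\|\le1$ and all errors of level $\epsilon K^{-8/\theta}$.*

*Proof.* Let $\gamma=4/\theta$, $k=\lceil\gamma d/p\rceil$, and $\rho=\epsilon/(nK)$. By (19), (20), and (8),

$$
\mathcal R:=\mathcal R_k\bigl(\rho,(K\tau)^\gamma\bigr)\le\frac\gamma p\,(B+N\log\Gamma+2+2d).
$$

The assumptions imply $\kappa K^{2\gamma}\epsilon\le1$. Thus $K\le\epsilon^{-\theta/8}$, $(K\tau)^\gamma\le\epsilon^3$, and

$$
10\kappa n(K\tau)^\gamma/\rho\le\kappa K^2\epsilon^2\le\epsilon.
$$

Since $\rho/n\ge\epsilon/K^2$, inequality (21) gives

$$
\mathcal I^{(1)}_{k-1}(\epsilon/K^2,\epsilon)\le\mathcal R+2k.
$$

We apply Theorem 2 with one right-hand side, $k-1$ products, $s=1$, and error level $\epsilon_1=\epsilon K^{-2\gamma}$. As $k\le(\gamma+1)d$, we may use $K_1=(\gamma+1)^{3/2}K$ in place of $K$. Then $Q_1=K_1^2\le K^{\gamma+2}\le K^{2\gamma-2}$, so that

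$$
Q_1\epsilon_1\le\epsilon/K^2,\qquad \tau/Q_1\ge\epsilon,\qquad 2\kappa Q_1^2\epsilon_1\le\tau.
$$

The resulting method has at most $k-1\le\gamma d/p$ products and $2(\mathcal R+5k)$ bits. The stated bound follows from $k\le\frac54\gamma d/p$. ∎

## 7 Conclusions

Tiny intervals around the eigenvalues entered the theory as a description of one recurrence. Theorems 1 and 2 show that they govern every method of the form (2). A residual polynomial may be large on some of the intervals, but each binary digit of excess must be paid for with one bit of computed scalars. Up to the losses stated in those theorems, this price is necessary, and purging along eigenvectors shows that it is sufficient. Theorems 3 and 4 add that blocking gives essentially no further saving once these scalars are counted. For separated eigenvalues, the same holds for extra precision in the products.

The results have three limitations. The lower bound concerns random or worst-case errors, and makes no claim about a particular deterministic rounding rule. The polynomial factors have not been optimized and are too large for numerical predictions in double precision. Finally, the optimal method uses exact vector updates and an eigendecomposition whose cost is not counted. Our results therefore describe the cost of solving new systems with a known matrix. A block method may still be the more efficient way to learn an unknown one.

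It remains open for which spectra block CG itself, which needs no precomputation, comes within a constant factor of the optimal tradeoff.

## References

1. B. Beckermann, A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001), 300–329.
2. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955 (2026).
3. T. Chen, A simple stability analysis of the Lanczos algorithm in finite precision arithmetic, arXiv:2608.21268 (2026).
4. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).
5. A. A. Dubrulle, Retooling the method of block conjugate gradients, *Electron. Trans. Numer. Anal.* 12 (2001), 216–233.
6. A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113 (1989), 7–63.
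7. A. Greenbaum, Z. Strakoš, Predicting the behavior of finite precision Lanczos and conjugate gradient computations, *SIAM J. Matrix Anal. Appl.* 13 (1992), 121–137.
8. L. Kuipers, H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.
9. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
10. C. Musco, C. Musco, A. Sidford, Stability of the Lanczos method for matrix function approximation, *Proc. SODA* (2018); arXiv:1708.07788.
11. G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM J. Control Optim.* 43 (2004), 413–436.
12. D. P. O'Leary, The block conjugate gradient algorithm and related methods, *Linear Algebra Appl.* 29 (1980), 293–322.
13. C. C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem, *Linear Algebra Appl.* 34 (1980), 235–258.
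14. B. N. Parlett, D. S. Scott, The Lanczos algorithm with selective orthogonalization, *Math. Comp.* 33 (1979), 217–238.
15. D. Šimonová, P. Tichý, On finite precision block Lanczos computations, arXiv:2507.16484 (2025).
16. M. Sinha, Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model, arXiv:2609.08066 (2026).
17. S. Tatikonda, S. Mitter, Control under communication constraints, *IEEE Trans. Automat. Control* 49 (2004), 1056–1068.
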